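\documentclass{article}
\usepackage{amsmath, amssymb, amsthm, geometry, enumitem}
\usepackage[round]{natbib}

\def\bbE{\mathbb{E}}
\def\bbR{\mathbb{R}}
\def\bbG{\mathbb{G}}
\def\cP{\mathcal{P}}
\def\cF{\mathcal{F}}
\def\cK{\mathcal{K}}
\def\Pdo{\mathcal{P}^{\mathrm{do}}}
\def\eps{\varepsilon}
\DeclareMathOperator{\sinc}{sinc}
\DeclareMathOperator{\tr}{tr}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newtheorem{scenario}{Scenario}

\begin{document}
\title{An Exact Criterion for Invariant Probabilistic Prediction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A probabilistic prediction is invariant if its risk does not change under interventions on the covariates. Henzi, Shen, Law and B\"uhlmann proved that no strictly proper scoring rule makes the do-interventional distribution invariant in a Gaussian location-scale model with surjective location and scale functions. We extend this theorem to general noise and supply a converse. For every nondegenerate noise law and every open range of locations and scales, invariance under do-interventions can be achieved on each compact part of the range if and only if no do-interventional distribution is a compactly supported mixture of the others. Analogous criteria cover unbounded locations and confounded interventions. When all locations and arbitrarily small scales occur, we prove impossibility for arbitrary scores if the noise has a regular density, and for every nondegenerate noise law if the score is continuous and of moderate growth. Finally, in the confounded Gaussian model the impossibility extends from the do-interventional distribution to all regular predictions that depend on the covariates.
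\end{abstract}

\section{Introduction}
Consider predicting the distribution of a response $Y\in\bbR$ from covariates $X\in\bbR^d$ that may be intervened on after the prediction rule has been fixed. It is desirable that the risk of the rule be the same under all interventions. For point prediction with additive noise, the causal regression function has this property and is also optimal in the worst case; see \citet{Peters2016} and \citet{Christiansen2022}.

Less is known for predictive distributions, whose risk is measured by a proper scoring rule \citep{Gneiting2007}. \citet{Kook2022} extend anchor regression to transformation models. \citet{Holovchak2026} construct predictive distributions whose means and quantiles have invariant residual distributions in additive models with exogenous shifts. The behaviour of scoring rules under changes of scale is studied by \citet{Bolin2023}, whose notion of invariance concerns differences of expected scores rather than the risk itself.

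The closest work is \citet{Henzi2025}, who consider the model $Y\leftarrow\mu^*(X)+\sigma^*(X)\eps_Y$. The theorem in their Section 3.1 states that no strictly proper scoring rule gives the do-interventional distribution a constant risk, provided that $\eps_Y$ is Gaussian and $(\mu^*,\sigma^*)$ takes every value in $\bbR\times(0,\infty)$. We know of no later strengthening. The theorem leaves open what happens for other noise laws, for other predictions, and for interventions of limited size.

We address all three questions. Theorem \ref{thm:noise} removes the Gaussian assumption and weakens surjectivity. Theorem \ref{thm:predictions} shows that, under confounding, regular invariant predictions cannot depend on the covariates at all. Our main result, Theorem \ref{thm:criterion}, gives a necessary and sufficient condition for invariance under restricted interventions, with no density or moment assumption in the case of do-interventions. It shows that invariance is often possible. With Laplace noise, for instance, every compact range of locations and scales admits a strictly proper score under which the do-interventional distribution is invariant and robust, whatever the confounding. With Gaussian noise, no range with an interior point does.

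Several ideas are borrowed. That a mixture representation prevents invariance is the argument of \citet{Henzi2025}. Our converse follows the duality between representing measures and peak functions in Choquet theory \citep{Phelps2001}. It uses L\'evy generators on a Lie group \citep{Hunt1956}, and the generator equation for stationary laws of generalized Ornstein--Uhlenbeck processes \citep{Behme2015}. The scores are assembled by a variant of the Bayes act construction \citep{Grunwald2004,Brehmer2020}. The related question of identifiability of infinite mixtures is studied by \citet{Le2026} and \citet{Nguyen2026}.

\section{Background and setup}

\subsection{Model for observational and interventional distributions}
We work with the location-scale model
\begin{equation}\label{eq:model}
X=\eps_X,\qquad Y\leftarrow\mu^*(X)+\sigma^*(X)\eps_Y,
\end{equation}
where $\mu^*$ and $\sigma^*>0$ are measurable, and $\eps_X$ and $\eps_Y$ may be dependent. Throughout, the law $Q$ of $\eps_Y$ is not a point mass, and $\eps$ denotes a variable with law $Q$.

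Let $\bbG=\bbR\times(0,\infty)$. We identify $\theta=(m,s)\in\bbG$ with the map $z\mapsto\theta z=m+sz$. Composition makes $\bbG$ a group, with product $(m,s)(m',s')=(m+sm',ss')$ and identity $e=(0,1)$. Products and inverses of sets are taken elementwise. For a law $F$, write $F_\theta$ for its image under $\theta$. Comparing two distinct quantiles shows that $\theta\mapsto Q_\theta$ is injective. Put
\[
\vartheta(x)=(\mu^*(x),\sigma^*(x)),\qquad \Theta=\vartheta(\bbR^d).
\]

An intervention replaces $X$ by $X^{\mathrm{int}}=g(\eps_X)$, with $g$ deterministic or random, and $Y$ by $Y^{\mathrm{int}}=\vartheta(X^{\mathrm{int}})\eps_Y$. The choice $g\equiv x$ is the do-intervention at $x$, under which the response has law $\pi^*_{y|x}=Q_{\vartheta(x)}$. For nonempty $K\subseteq\Theta$, let $\cP_K$ be the class of laws of $(X^{\mathrm{int}},Y^{\mathrm{int}})$ under all interventions with $\vartheta(X^{\mathrm{int}})\in K$ almost surely. Let $\Pdo_K\subseteq\cP_K$ be the subclass generated by do-interventions.

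\subsection{Proper scoring rules}
A scoring rule is a map $S\colon\cF\times\bbR\to[-\infty,\infty]$, measurable in its second argument, such that
\[
S(F,R)=\int S(F,y)\,R(dy)
\]
exists in $[-\infty,\infty]$ for all $F,R\in\cF$. Unless more is stated, $\cF$ is any class of laws containing the predictions being evaluated. The rule is strictly proper if $S(R,R)<S(F,R)$ whenever $F\ne R$. A prediction is a Markov kernel $x\mapsto\pi_{y|x}$, and its risk under $P$ is $\bbE_P\{S(\pi_{y|X},Y)\}$. The next definition is due to \citet{Henzi2025}.

\begin{definition}[Invariance and robustness]
A prediction is $(S,\cP)$-invariant if its risk equals the same finite constant for all $P\in\cP$. It is $(S,\cP)$-robust if it minimizes the supremum of the risk over $\cP$ among all predictions.
\end{definition}

Suppose that $\pi^*_{y|\cdot}$ is invariant over $\Pdo_K$ or $\cP_K$ with risk $c$. Then $S(Q_\theta,Q_\theta)=c$ for $\theta\in K$. By propriety, every prediction has risk at least $c$ under each law in $\Pdo_K$, so $\pi^*_{y|\cdot}$ is also robust.

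\subsection{Two illustrative examples}\label{sec:illustration}
Let $Q$ be uniform on $\{-1,1\}$. The Brier score $S(F,y)=\sum_zF(\{z\})^2-2F(\{y\})$ is bounded and strictly proper on the discrete laws, and $S(Q_\theta,\theta\eps_Y)=-1/2$ for every $\theta$. Hence $\pi^*_{y|\cdot}$ is invariant under all interventions.

For standard Gaussian noise, \citet{Henzi2025} rule out invariance by writing $\mathcal N(0,2)$ as a mixture of the laws $\mathcal N(m,1)$. This is an instance of the perpetuity equation \citep{Vervaat1979}.

\begin{definition}[Perpetuity]
The law $Q$ is a perpetuity over $C\subseteq\bbG$ if there is a random pair $(B,A)$ with values in $C\setminus\{e\}$, independent of $\eps$, such that $B+A\eps$ has law $Q$.
\end{definition}

In these terms their argument reads as follows. Proofs of all results are in Appendix \ref{sec:proofs}.

\begin{lemma}\label{lem:mixture}
If $Q$ is a perpetuity over $\theta^{-1}K$ for some $\theta\in K$, then $\pi^*_{y|\cdot}$ is not $(S,\Pdo_K)$-invariant for any strictly proper $S$.
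\end{lemma}

\section{Impossibility of invariance under strong interventions}

\subsection{General noise distributions}
Call a density $q$ \emph{regular} if it is positive and continuous on an open interval $D$, zero elsewhere, and $|z|q(z)$ is eventually monotone as $z\to\infty$ and as $z\to-\infty$. The Gaussian, Student, Laplace, logistic, gamma, lognormal, Pareto and beta densities are regular.

Call a function $f$ \emph{tame} if $|f(y)|\le w(|y|)$ for a finite nondecreasing function $w$ with $\bbE\{w(b|\eps|)\}<\infty$ for some $b>0$. A score is tame if each $S(F,\cdot)$ is tame. Bounded scores are tame, and so are scores growing like $|y|^p$ when $\bbE|\eps|^p<\infty$.

\begin{theorem}\label{thm:noise}
Let $K\subseteq\Theta$ contain $\bbR\times\{s_n\}$ for all terms of a sequence $s_n\to0$, and let $S$ be strictly proper. Then $\pi^*_{y|\cdot}$ is not $(S,\Pdo_K)$-invariant in any of the following cases:
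\begin{enumerate}[label=(\roman*)]
\item $Q$ has a regular density;
\item $Q$ has a density, $S$ is tame, and for some $\theta\in K$ the class $\cF$ contains a law $R\ne Q_\theta$ with $R\ll Q_\theta$;
\item $Q$ is arbitrary, $S$ is tame and continuous in $y$, and $\cF$ is as in (ii).
\end{enumerate}
\end{theorem}

Case (i) puts no condition on the score and contains the theorem of \citet{Henzi2025}. The condition on $\cF$ in (ii) is automatic if $Q$ has a positive density, and it also holds if $\cF$ is closed under conditioning. The Brier example shows that one cannot drop both the density in (ii) and the continuity in (iii). Example \ref{ex:lacunary} below shows that no compact interval of scales, however long, can replace the sequence $(s_n)$.

\subsection{General predictions}
The failure of $\pi^*_{y|\cdot}$ does not exclude other invariant predictions. Take standard Gaussian noise and the quadratic score $\int p^2-2p(y)$, where $p$ is the predictive density. The prediction $\mathcal N\{\mu^*(x),k^2\sigma^*(x)^2\}$ has risk
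\[
\frac1{\sigma^*(x)}\left[\frac1{2k\sqrt\pi}-\frac2{\{2\pi(1+k^2)\}^{1/2}}\right]
\]
under the do-intervention at $x$, and this vanishes for all $x$ when $k=7^{-1/2}$. Such predictions cease to be invariant once interventions can interact with confounding.

\begin{definition}[Complete confounding]
The confounding is complete if $Q$ has an almost everywhere positive density, and every $Q$-integrable function $f$ with $\bbE\{f(\eps_Y)\mid\eps_X\}=0$ almost surely vanishes almost everywhere.
\end{definition}

This is the completeness condition familiar from instrumental variables \citep{Newey2003}. By completeness of the Gaussian location family, it holds if $(\eps_X,\eps_Y)$ is jointly Gaussian and $\operatorname{cov}(\eps_X,\eps_Y)\ne0$.

\begin{theorem}\label{thm:predictions}
Assume that $\Theta=\bbG$ and that the confounding is complete. Let $S$ be strictly proper and let $\pi_{y|\cdot}$ be any $(S,\cP_\Theta)$-invariant prediction. Suppose that for one point $x_0$, the law $F=\pi_{y|x_0}$ has a regular density with $D=\bbR$ and $S(F,F)$ is finite. Then $\pi_{y|x}=F$ for all $x$.
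\end{theorem}

The theorem applies to the confounded Gaussian heteroscedastic linear model, where $\mu^*(x)=\beta_1^\top x$ and $\sigma^*(x)=\exp(\beta_2^\top x)$, whenever $\beta_1$ and $\beta_2$ are linearly independent. Constant predictions cannot be excluded: subtracting $S(F,y)$ from a bounded strictly proper rule preserves strict propriety and gives the constant prediction $F$ risk zero.

\section{Invariance under restricted interventions}

\subsection{An exact criterion}
Let $U\subseteq\Theta$ be open and nonempty. We consider two families $\cK$ of ranges.

\begin{scenario}\label{sc:compact}
The family $\cK$ consists of all nonempty compact subsets of $U$.
\end{scenario}

\begin{scenario}\label{sc:strip}
The set $U$ has the form $\bbR\times J$, and $\cK$ consists of all strips $\bbR\times J_0$ with $J_0\subset J$ nonempty and compact.
\end{scenario}

\begin{theorem}\label{thm:criterion}
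Consider model \eqref{eq:model} with any nondegenerate noise law $Q$, in either scenario.
\begin{enumerate}[label=(\alph*)]
\item The following statements are equivalent.
\begin{enumerate}[label=(\roman*)]
\item For every $K\in\cK$ there is a strictly proper $S$ such that $\pi^*_{y|\cdot}$ is $(S,\Pdo_K)$-invariant.
\item There are no $K\in\cK$ and $\theta\in K$ such that $Q$ is a perpetuity over $\theta^{-1}K$.
\end{enumerate}
\item Suppose that there is no $K\in\cK$ such that $Q$ is a perpetuity over $K^{-1}K$. Then for every $K\in\cK$ there is a strictly proper $S$ such that $\pi^*_{y|\cdot}$ is $(S,\cP_K)$-invariant, whatever the dependence between $\eps_X$ and $\eps_Y$. Under complete confounding, the converse also holds.
\end{enumerate}
The scores can be chosen bounded, jointly measurable, continuous in $y$, and strictly proper on the class of all laws on $\bbR$. The prediction $\pi^*_{y|\cdot}$ is then robust over the respective class. In (b), its realized score is a fixed function of $\eps_Y$, so the whole distribution of the score is invariant.
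\end{theorem}

Thus the obstruction in Lemma \ref{lem:mixture} is the only one. The main difficulty is that a law which is not a mixture of other laws need not be separated from them by a linear functional, since an extreme point of a convex set need not be exposed. A separation argument yields only an infinitesimal mixture relation at one parameter value. The group structure carries this relation to all parameter values, and a stopped L\'evy process turns it into a true mixture.

\subsection{Examples}
In the following examples $\Theta=\bbG$. We use twice that $A=1$ almost surely is impossible in the definition of a perpetuity. Indeed, the characteristic function of $B$ would then equal one near the origin, forcing $B=0$.

\begin{example}[Laplace noise]
Let $Q$ have density $\exp(-|z|)/2$, and suppose that it is a perpetuity over a compact set. Comparing upper tails gives
\[
\exp(-y)=\bbE\{\exp(B/A)\exp(-y/A)\}
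\]
for all large $y$. Uniqueness of Laplace transforms yields $A=1$ almost surely, which is impossible. By Theorem \ref{thm:criterion}(b), invariance over $\cP_K$ can be achieved for every compact $K\subset\bbG$.

On the other hand, let $0<a<1$, and let $B$ be zero with probability $a^2$ and have law $Q$ otherwise. Characteristic functions show that $B+a\eps$ has law $Q$. By Lemma \ref{lem:mixture}, invariance is impossible on any strip containing two scales.
\end{example}

\begin{example}[A sharp threshold]
Let $Q$ be uniform on $[0,1]$ and $K=\bbR\times[s_1,s_2]$. Then invariance, over either $\Pdo_K$ or $\cP_K$, can be achieved if and only if $s_2<2s_1$.

If $s_2\ge2s_1$, apply Lemma \ref{lem:mixture} with $\theta=(0,2s_1)$, $A=1/2$ and $B$ uniform on $\{0,1/2\}$. If $s_2<2s_1$, choose $J=(t,2t)$ containing $[s_1,s_2]$. By Theorem \ref{thm:criterion}(b), it suffices to exclude a perpetuity with $A\ge a$ for a constant $a\in(1/2,1)$. For such a perpetuity $[B,B+A]\subseteq[0,1]$ almost surely, so $A<1$ and $[1-a,a]\subseteq[B,B+A]$. The interval $[1-a,a]$ would have probability $(2a-1)\bbE(1/A)>2a-1$, a contradiction.
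\end{example}

\begin{example}[Sharpness of Theorem \ref{thm:noise}]\label{ex:lacunary}
Let $t_k=\pi\,k!$ and consider the regular density
\[
q(z)=\frac12\Big\{1+\sum_{k\ge1}2^{-k-1}\cos(t_kz)\Big\},\qquad |z|<1.
\]
With $\sinc t=\sin(t)/t$, its characteristic function is
\[
\varphi(t)=\sinc t+\sum_{j\ge1}2^{-j-2}\{\sinc(t-t_j)+\sinc(t+t_j)\}.
\]
Fix $r>1$ and put $t=at_k$ with $a\in[1/r,r]$ and $k\ge2r$. Every argument of $\sinc$ other than $t-t_k$ has modulus at least $t_k/(2r)$. Hence, uniformly in $a$,
\[
2^{k+2}\varphi(at_k)=\sinc\{(a-1)t_k\}+O(2^k/k!).
\]
A perpetuity with $A\in[1/r,r]$ satisfies $|\varphi(t_k)|\le\bbE|\varphi(At_k)|$. Multiplying by $2^{k+2}$ and letting $k\to\infty$ gives $\mathbb P(A=1)=1$, which is impossible. So invariance over $\cP_K$ can be achieved for every strip $K=\bbR\times[s_1,s_2]$, although Theorem \ref{thm:noise} excludes it for $K=\bbR\times(0,s_2]$.
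\end{example}

For very small ranges, the proof of Theorem \ref{thm:criterion} leads to the classical differential equation for stationary laws of Pearson diffusions \citep{Wong1964,Forman2008}, and the criterion becomes explicit.

\begin{corollary}\label{cor:local}
Suppose that, up to an invertible affine map, $Q$ has a density proportional to one of
\[
\exp(-z^2/2),\qquad (1+z^2)^{-(p+1)/2}\exp(t\arctan z),\qquad z^{-p-1}\exp(-1/z)1(z>0),
\]
where $p>0$ and $t\in\bbR$. If $K\subseteq\Theta$ has an interior point, then no strictly proper $S$ makes $\pi^*_{y|\cdot}$ $(S,\Pdo_K)$-invariant. For every other $Q$, each interior point of $\Theta$ has a neighbourhood $K$ such that $\pi^*_{y|\cdot}$ is $(S,\cP_K)$-invariant for a score as in Theorem \ref{thm:criterion}.
\end{corollary}

In particular, surjectivity in the Gaussian theorem of \citet{Henzi2025} can be replaced by the existence of a single interior point of the range.

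\section{Discussion}
Whether the do-interventional distribution can be made invariant depends jointly on the noise law and on the range of the interventions. Impossibility is the general rule when all locations and arbitrarily small scales occur. For restricted ranges, the perpetuity equation decides the question.

Some limits of the results should be noted. Theorem \ref{thm:criterion} treats all ranges in $\cK$ together, so it need not decide an individual range lying exactly at a threshold. Theorem \ref{thm:noise} does not classify the irregular noise laws for which a discontinuous or rapidly growing score achieves invariance. The scores in Theorem \ref{thm:criterion} depend on $Q$ and $K$ and come from a separation argument. We have not studied their computation or their efficiency in estimation.

\appendix
\section{Proofs}\label{sec:proofs}
For a function $f$ and $\gamma\in\bbG$, write $u_f(\gamma)=\bbE\{f(\gamma\eps)\}$ whenever the expectation exists. The abbreviation a.e.\ refers to Lebesgue measure.

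\subsection{Proof of Lemma \ref{lem:mixture}}
\begin{proof}
Suppose that $\pi^*_{y|\cdot}$ is $(S,\Pdo_K)$-invariant with risk $c$. For $\theta\in K$, put $f(z)=S(Q_\theta,\theta z)-c$. If $\theta\gamma\in K$, then $u_f(\gamma)=S(Q_\theta,Q_{\theta\gamma})-S(Q_{\theta\gamma},Q_{\theta\gamma})$. Therefore
\begin{equation}\label{eq:exposed}
u_f(e)=0,\qquad u_f(\gamma)>0\quad\text{for }\gamma\in\theta^{-1}K\setminus\{e\}.
\end{equation}
In particular, $f$ is $Q$-integrable. If $Q$ is a perpetuity over $\theta^{-1}K$, Fubini's theorem gives $0=\bbE\{f(B+A\eps)\}=\bbE\{u_f(B,A)\}>0$, a contradiction.
\end{proof}

\subsection{Proof of Theorem \ref{thm:noise}}
\begin{lemma}\label{lem:minimum}
Let $s_n\to0$, and suppose that $u_f(m,s_n)$ exists and is nonnegative for all $m\in\bbR$ and all $n$.
\begin{enumerate}[label=(\alph*)]
\item If $f$ is tame, then $f\ge0$ a.e.
\item If $Q$ has a regular density $q$ on $D$ and $f$ is $Q$-integrable, then $f\ge0$ a.e.\ on $D$.
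\end{enumerate}
\end{lemma}

\begin{proof}
Let $I$ be a compact interval, contained in $D$ in case (b). Write $f=f_1+f_2$, where $f_1$ vanishes off $I$ and $f_2$ vanishes on $I$. In both cases $f_1\in L^1(\bbR)$. Continuity of translation in $L^1$ gives
\[
\|u_{f_1}(\cdot,s)-f_1\|_1\le\bbE\|f_1(\cdot+s\eps)-f_1\|_1\to0\qquad(s\to0).
\]
Along a subsequence, $u_{f_1}(m,s_n)\to f(m)$ for a.e.\ $m\in I$. It therefore suffices to show that $u_{f_2}(m,s)\to0$ as $s\to0$ for each $m$ in the interior of $I$.

In case (a), $f_2(m+s\eps)\to0$ pointwise. For $s\le b/2$ its modulus is at most $w(2|m|)+w(b|\eps|)$, so dominated convergence applies.

In case (b), put $r(z)=|z|q(z)$. Since $q$ is integrable and $r$ is eventually monotone, $r$ decreases to zero in each tail. At $y\notin I$, the density of $m+s\eps$ is
\[
q_s(y)=r\{(y-m)/s\}/|y-m|,
\]
which tends to zero uniformly in $y\notin I$. We claim that $q_s\le2q$ outside $I$ for small $s$, so that dominated convergence again applies. By symmetry it is enough to consider $y>\max I$. If $D$ is bounded above, then $q_s$ vanishes there for small $s$. Otherwise choose $y_0>\max(2|m|,\max I)$ such that $r$ is nonincreasing on $[y_0,\infty)$. For $y\ge y_0$ and $s\le1/2$ we have $y-m\ge y/2$ and $(y-m)/s\ge y$, whence $q_s(y)\le2r(y)/y=2q(y)$. On $[\max I,y_0]$ the density $q$ is bounded away from zero, and uniform convergence proves the claim.
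\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:noise}]
Suppose that invariance holds with risk $c$.

In case (i), fix $\theta=(m_0,s_0)\in K$ and take $f$ as in \eqref{eq:exposed}. The set $\theta^{-1}K$ contains the lines $\bbR\times\{s_n/s_0\}$, so $f\ge0$ a.e.\ on $D$ by Lemma \ref{lem:minimum}(b). As $u_f(e)=0$, it follows that $f=0$ a.e.\ on $D$. Since $D$ is an open interval, $m+sD\subseteq D$ for any fixed $m\in D$ and all small $s$. Thus $u_f(m,s_n/s_0)=0$ for large $n$, contrary to \eqref{eq:exposed}.

In cases (ii) and (iii), propriety gives $S(F,Q_\eta)\ge c$ for all $F\in\cF$ and $\eta\in K$. By Lemma \ref{lem:minimum}(a), $S(F,\cdot)\ge c$ a.e., and in case (iii) this holds everywhere by continuity. In both cases it holds $Q_\theta$-almost surely, and hence $R$-almost surely. Taking $F=R$ gives $S(R,R)\ge c$. Taking $F=Q_\theta$ and using $S(Q_\theta,Q_\theta)=c$ shows that $S(Q_\theta,\cdot)=c$ almost surely under $Q_\theta$, and hence under $R$. So $S(Q_\theta,R)=c\le S(R,R)$, which contradicts strict propriety.
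\end{proof}

\subsection{Proof of Theorem \ref{thm:predictions}}
\begin{lemma}\label{lem:pivot}
Assume complete confounding, and let $\pi_{y|\cdot}$ be $(S,\cP_K)$-invariant with risk $c$. Then there is a function $h$ with $u_h(e)=0$ such that, for each $x$ with $\vartheta(x)\in K$,
\[
S\{\pi_{y|x},\vartheta(x)z\}=c+h(z)\quad\text{for a.e. }z.
\]
\end{lemma}

\begin{proof}
Put $h_x(z)=S\{\pi_{y|x},\vartheta(x)z\}-c$. The do-intervention at $x$ shows that $h_x(\eps_Y)$ is integrable with mean zero. Let $\vartheta(x),\vartheta(x')\in K$ and let $E\subseteq\bbR^d$ be a Borel set. Consider the intervention that sets $X^{\mathrm{int}}=x$ if $\eps_X\in E$ and $X^{\mathrm{int}}=x'$ otherwise. Its risk is
\[
c+\bbE[\{h_x(\eps_Y)-h_{x'}(\eps_Y)\}1(\eps_X\in E)].
\]
This equals $c$ for every $E$, so completeness gives $h_x=h_{x'}$ a.e.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:predictions}]
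Put $\gamma_x=\vartheta(x_0)\vartheta(x)^{-1}$. By Lemma \ref{lem:pivot}, $S(\pi_{y|x},z)=S(F,\gamma_xz)$ for a.e.\ $z$. Let $W\sim F$ and $f=S(F,\cdot)-S(F,F)$. Since $F$ has a density,
\[
\bbE\{f(\gamma_xW)\}=S(\pi_{y|x},F)-S(F,F)\ge0.
\]
As $x$ varies, $\gamma_x$ ranges over $\bbG$. Lemma \ref{lem:minimum}(b), with $F$ in place of $Q$, gives $f\ge0$ a.e., and then $\bbE\{f(W)\}=0$ gives $f=0$ a.e. The displayed difference is therefore zero for every $x$. Strict propriety yields $\pi_{y|x}=F$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:criterion}}
Sums, differences and norms of elements of $\bbG$ are taken in $\bbR^2$. For $0<\delta<1$, let
\[
N_\delta=\{\gamma\colon|\gamma-e|\le\delta\}\subset\bbG,\qquad \omega(\gamma)=\min(|\gamma-e|^2,1).
\]
Call a subset of $\bbG$ \emph{admissible} if it is closed and its scale coordinates lie in a compact subset of $(0,\infty)$. A \emph{gauge} on $C\subseteq\bbG$ is a smooth function $h$ on $\bbR$ that equals a single constant, at least $1$, outside a compact set, and that satisfies
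\[
u_h(e)=0,\qquad u_h\ge\omega\ \text{ on }C.
\]

A \emph{triplet} on $C$ consists of a vector $b\in\bbR^2$, a positive semidefinite $2\times2$ matrix $\Sigma$, and a measure $\nu$ on $\{\xi\ne0\colon e+\xi\in C\}$, such that $\int\min(|\xi|^2,1)\,\nu(d\xi)<\infty$ and $(\Sigma,\nu)\ne(0,0)$. For bounded $u\in C^2(\bbG)$, define
\begin{equation}\label{eq:generator}
Lu=b^\top\nabla u(e)+\tfrac12\tr\{\Sigma\nabla^2u(e)\}
+\int\{u(e+\xi)-u(e)-1(|\xi|\le1)\xi^\top\nabla u(e)\}\,\nu(d\xi).
\end{equation}
The triplet \emph{annihilates} $Q$ if $Lu_f=0$ for all $f\in C_c^\infty(\bbR)$. For such $f$, the function $u_f$ is smooth without any moment assumption, because $z^jf^{(l)}(m+sz)$ is bounded in $z$, locally uniformly in $(m,s)\in\bbG$.

The proof uses three lemmas. The first produces a gauge or an annihilating triplet, the second turns a triplet into a perpetuity, and the third turns gauges into a scoring rule.

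\begin{lemma}\label{lem:separation}
Let $C$ be admissible with $e\in C$. Then there is a gauge on $C\cup N_\delta$ for some $\delta\in(0,1)$, or there is a triplet on $C$ that annihilates $Q$.
\end{lemma}

\begin{proof}
Let $\mathbb S^1$ be the unit circle. Let $T$ be the one-point compactification of
\[
T_0=\{(r,v)\in[0,\infty)\times\mathbb S^1\colon e+rv\in C\},
\]
where the added point $\infty$ is isolated if $C$ is compact. The set $T_0$ contains $\{0\}\times\mathbb S^1$. Let $\mathcal W=\{f\in C_c^\infty(\bbR)\colon\nabla u_f(e)=0\}$. For $f\in\mathcal W$, define
\[
\Phi_f(r,v)=\frac{u_f(e+rv)-u_f(e)}{\min(r^2,1)}\quad(r>0),\qquad
\Phi_f(0,v)=\tfrac12v^\top\nabla^2u_f(e)v,\qquad \Phi_f(\infty)=-u_f(e).
\]
This function is continuous on $T$. At $r=0$ this follows from Taylor's theorem. At $\infty$ it holds because $u_f(m,s)\to0$ as $|m|\to\infty$, uniformly for bounded $s$.

Suppose that some $\Phi_f$ is strictly positive on $T$. Rescale $f$ so that $\Phi_f\ge2$. Then $h=f-u_f(e)$ is a gauge on $C$. By Taylor's theorem, it is also a gauge on $N_\delta$ for small $\delta$.

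Otherwise, the linear space $\{\Phi_f\colon f\in\mathcal W\}$ is disjoint from the open convex cone of strictly positive continuous functions on $T$. The Hahn--Banach and Riesz representation theorems give a probability measure $\lambda$ on $T$ with $\int\Phi_f\,d\lambda=0$ for all $f\in\mathcal W$. Put
\[
k=\lambda(\{\infty\}),\qquad \Sigma=\int_{\{r=0\}}vv^\top\,d\lambda.
\]
Let $\nu$ be the image under $(r,v)\mapsto rv$ of the measure $\min(r^2,1)^{-1}\lambda$ restricted to $\{0<r<\infty\}$. Let $L_0$ be given by \eqref{eq:generator} with these $\Sigma$ and $\nu$ and with $b=0$. The linear functional $f\mapsto L_0u_f-ku_f(e)$ vanishes on $\mathcal W$, so it is a linear combination of the two coordinates of $\nabla u_f(e)$. Hence there is $b\in\bbR^2$ for which
\begin{equation}\label{eq:killing}
Lu_f=ku_f(e),\qquad f\in C_c^\infty(\bbR).
\end{equation}

It remains to prove that $k=0$. Since $\lambda$ has mass one, this also gives $(\Sigma,\nu)\ne(0,0)$. Fix a smooth $\chi\colon\bbR\to[0,1]$ supported in $[-1,1]$ and equal to one near zero, and put $f_n=\chi(\cdot/n)$. Then $u_{f_n}\to1$ pointwise. The partial derivatives of $u_{f_n}$ of order $l\in\{1,2\}$ are
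\[
\bbE\big[n^{-l}\eps^j\chi^{(l)}\{(m+s\eps)/n\}\big],\qquad 0\le j\le l.
\]
For $(m,s)\in N_{1/2}$, the integrand vanishes unless $|\eps|\le3n$. These derivatives are therefore bounded on $N_{1/2}$ uniformly in $n$, and they tend to zero by dominated convergence. It follows that the integrand in \eqref{eq:generator} for $u=u_{f_n}$ tends to zero and is bounded by a fixed multiple of $\min(|\xi|^2,1)$. Thus $Lu_{f_n}\to0$, and \eqref{eq:killing} gives $k=0$.
\end{proof}

\begin{lemma}\label{lem:stopping}
Let $C$ be admissible with $e\in C$. If a triplet on $C$ annihilates $Q$, then $Q$ is a perpetuity over $N_\delta C$ for every $\delta\in(0,1)$.
\end{lemma}

\begin{proof}
Let $Z=(Z^1,Z^2)$ be a L\'evy process in $\bbR^2$ with characteristic triplet $(b,\Sigma,\nu)$, with its usual filtration. Almost surely, $e+\Delta Z_t\in C$ for all $t$. Let $(A_t)$ be the stochastic exponential of $Z^2$, and put $B_t=\int_0^tA_{r-}\,dZ^1_r$. The jumps of $Z^2$ exceed $-1$, so $A_t$ and $A_{t-}$ are positive. The process $\Gamma_t=(B_t,A_t)$ satisfies
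\[
\Gamma_0=e,\qquad d\Gamma_t=A_{t-}\,dZ_t.
\]

For $\gamma=(m,s)$, the group product satisfies $\gamma(e+\xi)=\gamma+s\xi$. Hence $\Gamma_t=\Gamma_{t-}(e+\Delta Z_t)$. The same identity and It\^o's formula show that, for bounded $u\in C^2(\bbG)$,
\[
u(\Gamma_t)-\int_0^tL\{\eta\mapsto u(\Gamma_{r-}\eta)\}\,dr
\]
is a local martingale. Take $u=u_f$ with $f\in C_c^\infty(\bbR)$. Since $u_f(\gamma\eta)=u_{f\circ\gamma}(\eta)$ and $f\circ\gamma\in C_c^\infty(\bbR)$, the integrand vanishes. So $u_f(\Gamma_t)$ is a bounded martingale.

Let $\tau=\inf\{t\colon\Gamma_t\notin N_\delta\}$, and for $t>0$ let $\rho_t$ be the law of $\Gamma_{t\wedge\tau}$. The left limit of $\Gamma$ at $t\wedge\tau$ lies in $N_\delta$, so $\rho_t$ is carried by $N_\delta C$. Optional stopping gives $u_f(e)=\int u_f\,d\rho_t$ for all $f\in C_c^\infty(\bbR)$, that is,
\begin{equation}\label{eq:mix}
Q=\int Q_\gamma\,\rho_t(d\gamma).
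\end{equation}

Suppose that $\rho_t(\{e\})=1$ for all $t$. By right-continuity, the stopped process is then identically $e$. Since $|\Gamma_\tau-e|\ge\delta$ on $\{\tau<\infty\}$, this forces $\tau=\infty$ and $Z\equiv0$, contrary to $(\Sigma,\nu)\ne(0,0)$. We can thus choose $t$ with $\rho_t(\{e\})<1$. Subtracting $\rho_t(\{e\})Q$ from both sides of \eqref{eq:mix} and renormalizing proves the lemma.
\end{proof}

\begin{lemma}\label{lem:score}
Let $K=V_1\cup\dots\cup V_n$ with each $V_j$ admissible, and let $h_j$ be a gauge on $V_j^{-1}K$. There is a bounded, jointly measurable scoring rule $S$, continuous in $y$ and strictly proper on all laws, with the following property: for each $\eta\in K$ there is $j$ such that $S(Q_\eta,\eta z)=h_j(z)$ for all $z$.
\end{lemma}

\begin{proof}
Let $\psi=\tanh$, and define
\[
S_0(F,y)=\sum_{k\ge1}2^{-k}\Big\{\psi(y)^k-\int\psi^k\,dF\Big\}^2,\qquad
d(F,R)=\sum_{k\ge1}2^{-k}\Big(\int\psi^k\,dF-\int\psi^k\,dR\Big)^2.
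\]
Both take values in $[0,4]$, and $S_0(F,R)-S_0(R,R)=d(F,R)$. Laws on $[-1,1]$ are determined by their moments, so $S_0$ is strictly proper on all laws. Moreover $0\le S_0(F,F)\le1$, with $S_0(F,F)=0$ only for point masses.

The gradient of $(m,s)\mapsto\psi(m+sz)$ is bounded uniformly in $z\in\bbR$ and $(m,s)\in N_{1/2}$. Also $|a^k-a'^k|\le k|a-a'|$ on $[-1,1]$. Together with $d\le4$, this gives a constant $M>0$ such that $d(Q,Q_\gamma)\le M\omega(\gamma)$ for all $\gamma\in\bbG$. Put $\kappa=\min\{1/6,1/(2M)\}$.

Let $\mathcal A$ consist of the pairs $(j,\theta)$ with $\theta\in V_j$ and one further isolated point $\circ$. Define $S_\circ=\kappa S_0$ and
\[
S_{j,\theta}(F,y)=h_j(\theta^{-1}y)+\kappa S_0(F_{\theta^{-1}},\theta^{-1}y)-\kappa S_0(Q,\theta^{-1}y).
\]
These rules are uniformly bounded and continuous in $y$. They are strictly proper on all laws, because only the middle term depends on $F$. Their entropies $H_\alpha(F)=S_\alpha(F,F)$ satisfy $H_\circ\le\kappa$ and
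\[
H_{j,\theta}(F)=\int h_j\,dF_{\theta^{-1}}-\kappa\,d(Q,F_{\theta^{-1}}).
\]
The map $(F,\alpha)\mapsto H_\alpha(F)$ is continuous, with the weak topology on laws. For fixed $F$, the lower limit of $H_{j,\theta}(F)$ as $|\theta|\to\infty$ in $V_j$ is at least $1-4\kappa>\kappa$. Therefore $\alpha\mapsto H_\alpha(F)$ attains its minimum on $\mathcal A$.

A continuous function on the product of a Polish space and a $\sigma$-compact Polish space, whose minimum over the second argument is always attained, has a Borel measurable minimizer \citep[Corollary 1]{Brown1973}. Let $\alpha(F)$ be such a minimizer, and set
\[
S(F,y)=S_{\alpha(F)}(F,y).
\]
This rule is bounded, jointly measurable and continuous in $y$. It is strictly proper, since for $F\ne R$,
\[
S(F,R)=S_{\alpha(F)}(F,R)>H_{\alpha(F)}(R)\ge H_{\alpha(R)}(R)=S(R,R).
\]

Finally, let $\eta\in K$. We have $H_\circ(Q_\eta)>0$, and for $\theta\in V_j$,
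\[
H_{j,\theta}(Q_\eta)=u_{h_j}(\theta^{-1}\eta)-\kappa\,d(Q,Q_{\theta^{-1}\eta})\ge\omega(\theta^{-1}\eta)/2.
\]
This entropy is zero if $\theta=\eta$ and positive otherwise. Since $\eta$ belongs to some $V_j$, the minimizer has the form $\alpha(Q_\eta)=(j,\eta)$. The last two terms of $S_{j,\eta}(Q_\eta,y)$ cancel, leaving $S(Q_\eta,\eta z)=h_j(z)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:criterion}]
Lemmas \ref{lem:separation} and \ref{lem:stopping} show that, for admissible $C\ni e$ and $\delta\in(0,1)$,
\begin{equation}\label{eq:alternative}
\text{there is a gauge on $C$, or $Q$ is a perpetuity over $N_\delta C$.}
\end{equation}

(a) Lemma \ref{lem:mixture} shows that (i) implies (ii). Assume (ii), and fix $K\in\cK$ and $\theta_0\in K$. Put
\[
C=N_\delta\theta_0^{-1}K,\qquad K'=\theta_0N_\delta N_\delta\theta_0^{-1}K.
\]
Then $K\subseteq K'$, and $K'\in\cK$ for small $\delta$. In Scenario \ref{sc:compact} this follows from compactness of $K$ and openness of $U$. In Scenario \ref{sc:strip}, $K'$ is the strip with scale set $[(1-\delta)^2,(1+\delta)^2]\cdot J_0$. The set $C$ is admissible and contains $e$, and $N_\delta C=\theta_0^{-1}K'$. By (ii) and \eqref{eq:alternative}, there is a gauge on $C$.

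The set $V=\{\theta\in K\colon\theta^{-1}K\subseteq C\}$ is closed. It contains every $\theta\in K$ with $\theta^{-1}\theta_0\in N_\delta$, so it is a neighbourhood of $\theta_0$ in $K$. In Scenario \ref{sc:strip} it is a strip, because $\theta^{-1}K$ depends only on the scale of $\theta$. By compactness of $K$ or of $J_0$, finitely many such sets $V_1,\dots,V_n$ cover $K$, and each $V_j^{-1}K$ carries a gauge $h_j$. The rule from Lemma \ref{lem:score} satisfies $S(Q_\eta,Q_\eta)=u_{h_j}(e)=0$ for all $\eta\in K$. This proves (i).

(b) Fix $K\in\cK$. For small $\delta$, the set $K'=KN_\delta^{-1}$ contains $K$ and belongs to $\cK$. The set $C=K^{-1}K$ is admissible and contains $e$, and $N_\delta C\subseteq(K')^{-1}K'$. By the hypothesis and \eqref{eq:alternative}, there is a gauge $h$ on $C$. Apply Lemma \ref{lem:score} with the single set $V_1=K$. Under every intervention with $\vartheta(X^{\mathrm{int}})\in K$,
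\[
S(\pi^*_{y|X^{\mathrm{int}}},Y^{\mathrm{int}})=h(\eps_Y).
\]
The distribution of the score is therefore the same for all these interventions, and its mean is zero.

Conversely, assume complete confounding and $(S,\cP_K)$-invariance with risk $c$, and take $h$ from Lemma \ref{lem:pivot}. Since $Q$ has a density, for distinct $\theta,\eta\in K$,
\[
u_h(\theta^{-1}\eta)=S(Q_\theta,Q_\eta)-c>0.
\]
If $Q$ were a perpetuity over $K^{-1}K$, then $0=u_h(e)=\bbE\{u_h(B,A)\}>0$, a contradiction.

The stated properties of the scores come from Lemma \ref{lem:score}, and robustness follows from invariance as noted in Section 2.2.
\end{proof}

\subsection{Proof of Corollary \ref{cor:local}}
\begin{proof}
Take $C=\{e\}$. If a triplet on $C$ annihilates $Q$, then $Q$ is a perpetuity over every $N_\delta$ by Lemma \ref{lem:stopping}. For an interior point $\theta$ of $K$ we have $N_\delta\subseteq\theta^{-1}K$ for small $\delta$, so Lemma \ref{lem:mixture} excludes invariance. If no such triplet exists, Lemma \ref{lem:separation} gives a gauge on some $N_\delta$. Every interior point of $\Theta$ has a compact neighbourhood $K\subseteq\Theta$ with $K^{-1}K\subseteq N_\delta$, and Lemma \ref{lem:score} with $V_1=K$ gives the required score.

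It remains to identify the laws annihilated by a triplet on $\{e\}$. Such a triplet has $\nu=0$. Put $a(z)=(1,z)\Sigma(1,z)^\top/2$ and $\ell(z)=b_1+b_2z$. The condition becomes
\begin{equation}\label{eq:pearson}
\bbE\{a(\eps)f''(\eps)+\ell(\eps)f'(\eps)\}=0,\qquad f\in C_c^\infty(\bbR).
\end{equation}
Here $a$ ranges over the nonzero nonnegative polynomials of degree at most two, and $\ell$ over the polynomials of degree at most one. The existence of such a pair is preserved by invertible affine maps of $\eps$. After such a map and multiplication by a constant, $a(z)$ is $1$, $1+z^2$ or $z^2$.

Equation \eqref{eq:pearson} says that the distribution $(aQ)'-\ell Q$ is a constant $k_0$. Testing it against $\chi(\cdot/n)/n$, with $\chi$ as in Lemma \ref{lem:separation}, gives
\[
k_0\int\chi=-\bbE\{n^{-2}a(\eps)\chi'(\eps/n)+n^{-1}\ell(\eps)\chi(\eps/n)\}\to0
\]
by bounded convergence. Hence $(aQ)'=\ell Q$. On each interval where $a>0$, the law $Q$ thus has a density proportional to $a^{-1}\exp(\int\ell/a)$. For $a=1$ and $a=1+z^2$, the integrable solutions are the first two families in the corollary.

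For $a=z^2$, the density on each open half-line is a multiple of $|z|^{b_2-2}\exp(-b_1/z)$. At least one multiple is nonzero, because $Q$ is not a point mass. Integrability at infinity forces $b_2<1$. Integrability at zero then forces $b_1\ne0$ and leaves only the half-line where $b_1/z>0$. Extended by zero, this density is smooth and solves the equation on all of $\bbR$. An atom of mass $p_0$ at zero would add $-b_1p_0\delta_0$ to $(aQ)'-\ell Q$, so $p_0=0$. This gives the third family.

Conversely, each listed density $q$ is smooth and satisfies $(aq)'=\ell q$ for the corresponding $a$ and a suitable $\ell$. Integration by parts then gives \eqref{eq:pearson}.
\end{proof}

\end{document}
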